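# On Sub-Gaussian Estimation from Massive Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Priority Sampling (GPS) keeps a fixed-size reservoir of edges whose weights may depend on the current sample. Its main theorem, due to Ahmed, Duffield, Willke and Rossi, is that products of edge estimators give unbiased subgraph counts. We strengthen this first-moment statement to a pair of exponential-moment inequalities. They hold for the same sampler, with arbitrary adaptive weights, for both post-stream and in-stream estimation. They yield an estimator with error at most $\sigma\sqrt{2\ln(2/\delta)}$ for every nonnegatively weighted family of subgraphs. Here $\sigma^2$ is a variance bound, and the failure probability is $\delta$ plus the probability that the sampling rates fall below those assumed in that bound. The constant is optimal and does not depend on the size or overlap of the subgraphs. For fixed weights with no dominant edge, $\sigma^2$ is asymptotically the true variance of the GPS estimator, whose own error can be of order $\sigma/\sqrt\delta$. We also give a polynomial-time version that needs no knowledge of $\sigma$, and an in-stream version that uses one extra counter per stored edge.

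## 1. Introduction

A graph stream that is too long to store is sampled once, and all later questions are answered from that one sample. It therefore matters how often an answer is far from the truth, and not only whether it is right on average.

Ahmed, Duffield, Willke and Rossi [1] introduced GPS and proved that its subgraph estimators are unbiased, even though the weight of an arriving edge may depend on the reservoir. They also gave unbiased variance estimators. Later work extended unbiasedness to weights that change after arrival [2] and to streams with deletions [3].

Two moments give only Chebyshev's guarantee: error $\sigma/\sqrt\delta$ with failure probability $\delta$. For the GPS estimator this is the true worst case, because one sampled edge can carry many subgraphs. The usual remedy is the median of about $\beta=\ln(2/\delta)$ independent runs. Dividing the memory among these runs can multiply the variance for a $d$-edge pattern by $\beta^d$. We show that a single undivided reservoir already supports Gaussian accuracy.

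**Contributions.**

- *Exponential Bounds.* We bound the exponential moments of a penalized GPS estimator in both directions, under arbitrary adaptive weights (Theorem 1). One consequence is a finite-sample lower confidence bound that uses only the two statistics computed in [1].
- *Sub-Gaussian Estimation.* We attain error $\sigma\sqrt{2\beta}$ when $\sigma$ is given and $\sigma\sqrt{12\beta}$ when it is not. A convex program attains $2\sigma\sqrt{(2d+1)\beta}$ without $\sigma$ (Theorem 2).
- *Memory.* In the memory needed to count a pattern, the factor $\beta$ of the median method becomes $\beta^{1/j}$ on the term caused by overlaps in $j$ edges (Section 4).
- *In-Stream Estimation.* Capping the total contribution of each edge gives error $O(d\sigma\sqrt\beta)$ in one pass (Section 5).
- *Optimality.* Chebyshev's rate is tight for the original estimator, and no post-stream estimator improves the constant $\sqrt2$ (Section 6).

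To our knowledge, these are the first sub-Gaussian guarantees for sampled subgraph counts that require only a variance bound, even for independent edge sampling. Section 7 reviews related work and Section 8 concludes. All theorems are proved in Section 9.

## 2. Antecedents to This Work

**Priority Sampling.** For fixed weights, Duffield, Lund and Thorup [4] proved that priority sampling is unbiased with zero covariances. Szegedy [5] proved that its variance is nearly optimal, and Thorup [6] gave concentration bounds for subset sums.

**Robust Means.** Catoni [7] estimated the mean of independent observations with the asymptotically optimal constant $\sqrt2$ by damping large values. Our estimator follows this idea, but must damp groups of overlapping subgraphs jointly. Penalizing by an empirical variance appears in [8], and the mixture argument in Corollary 1 is from [9].

**Tails of Subgraph Counts.** Under independent sampling, Janson's inequality [10] gives a Gaussian lower tail. Its proof uses positive correlation in a product measure, which adaptive GPS does not provide. We instead construct a supermartingale, in the manner of Burkholder [11].

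Upper tails are heavier. They are often treated by deleting overlaps [12] or by counting disjoint subfamilies [13]. The closest result is Theorem 9 of Warnke [14], a Chernoff upper bound for the largest subfamily of bounded overlap. Our generating function in Section 9.2 is a weighted relative of these disjoint-subfamily counts.

## 3. Exponential Bounds for Graph Priority Sampling

### 3.1 Framework

**The Sampler.** Edges are labelled $1,\dots,t$ in order of arrival, and the stream is fixed in advance. Edge $s$ receives a weight $w_s>0$ and a priority $r_s=w_s/u_s$, where the $u_s$ are independent and uniform on $(0,1]$. It then joins the reservoir.

If the reservoir now has $m+1$ edges, the one of least priority is discarded, and the threshold $z_s$ is the larger of that priority and $z_{s-1}$. Until this first happens, $z_s=0$. Let $\hat K_s$ be the reservoir after step $s$.

The *history* consists of the past reservoirs, thresholds and weights, together with any independent auxiliary randomness. The weight $w_s$ may be any measurable function of the history before step $s$. Put
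$$p_{e,s}=1/\max\{1,z_s/w_e\}\quad(e\le s),\qquad p_{e,s}=1\quad(e>s).$$

**Queries.** A query is a finite indexed family $\mathcal J$ of nonempty edge sets. Each $J\in\mathcal J$ has a fixed value $a_J\ge0$ and a stopping time $T_J$ of the history, with $\max J\le T_J\le t$. The target is $N=\sum_Ja_J$.

*Post-stream* estimation takes $T_J=t$. *In-stream* triangle counting represents each triangle by its first two edges, and takes $T_J$ to be the step before the third edge arrives.

Define
$$\hat S_J=\frac{\mathbf 1\{J\subset\hat K_{T_J}\}}{\prod_{e\in J}p_{e,T_J}},\qquad c_J=a_J\hat S_J,\qquad \xi_{IJ,s}=\prod_{e\in I\cap J}\frac1{p_{e,\min\{s,T_I,T_J\}}}.$$
Let $k_{IJ}=1-1/\xi_{IJ,t}$. For a vector $y\ge0$ write
$$|y|=\sum_Jy_J,\qquad Q(y)=\sum_{I,J}k_{IJ}\,y_Iy_J .$$
Double sums run over ordered pairs and include $I=J$.

The count estimator of [1] is $\hat N=|c|$, and its variance estimator is $\hat V=Q(c)$. Theorems 2 and 4 of [1] give $\mathbb E\hat N=N$, provided every $|J|\le m$.

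**Variance Profiles.** Call $J$ *intact* at time $s$ if none of its edges has been discarded by step $\min\{s,T_J\}$. A *profile* is a deterministic symmetric array
$$v_{IJ}\in\{1\}\cup[3/2,\infty),\qquad v_{IJ}=1\ \text{ if } I\cap J=\emptyset .$$
Let $\mathcal G$ be the event that $\xi_{IJ,s}\le v_{IJ}$ for all $s\le t$ and all $I,J$ intact at time $s-1$. Set
$$\sigma^2=\sum_{I,J}a_Ia_J(v_{IJ}-1),\qquad \eta=\mathbb P(\mathcal G^c).$$
We assume $\sigma>0$. Every result below remains true if $\sigma$ is replaced by a larger number.

Under independent sampling, $\mathrm{Cov}(\hat S_I,\hat S_J)=\xi_{IJ,t}-1$. Thus $\sigma^2$ is the usual variance formula with each term replaced by a bound. The bounds are needed only along runs in which both subgraphs are intact, so they can reflect the benefit of adaptive weights.

### 3.2 Two Exponential Inequalities

For $\lambda>0$ define
$$L_\lambda=\max_{0\le y\le c}\Big(|y|-\frac\lambda2Q(y)\Big).$$
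This statistic may discard part of the contribution of any sampled subgraph, and pays for the estimated variance of what remains.

**Theorem 1 (Exponential Bounds).** *For every capacity, weight rule, query and $\lambda>0$:*

*(i) $\mathbb E\,e^{\lambda(L_\lambda-N)}\le1$.*

*(ii) For every profile, $\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{-\lambda(L_\lambda-N)}\big]\le e^{\lambda^2\sigma^2}$.*

Since $\hat N-\lambda\hat V/2\le L_\lambda\le\hat N$, the theorem also controls the original estimator.

**Corollary 1 (Bounds for $\hat N$).** *For all fixed $\beta,\nu,x>0$,*
$$\mathbb P\Big(\hat N-N\ge\sqrt{(\hat V+\nu)\big(2\beta+\ln(1+\hat V/\nu)\big)}\Big)\le e^{-\beta},$$
$$\mathbb P(\hat N\le N-x)\le e^{-x^2/(4\sigma^2)}+\eta .$$

The first bound involves no profile. It is a finite-sample counterpart of the lower normal confidence limit used in the experiments of [1].

### 3.3 Sub-Gaussian Estimators

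Let $k^+_{IJ}=\sum_{e\in I\cap J}(1-p_{e,\min\{T_I,T_J\}})$, and let $Q^+$ be the corresponding quadratic form.

**Theorem 2 (Sub-Gaussian Estimation).** *Let $0<\delta<1$ and $\beta=\ln(2/\delta)$. For every weight rule, query and profile, each of the following holds with probability at least $1-\delta-\eta$.*

*(i) With $\lambda=\sqrt{2\beta}/\sigma$, the estimator $\tilde N=L_\lambda+\lambda\sigma^2/2$ satisfies*
$$|\tilde N-N|\le\sigma\sqrt{2\beta}.$$

*(ii) If $\beta\ge2$, the estimator $N^*=\max_{0\le y\le c}\big(|y|-2\sqrt{\beta Q(y)}\big)$ satisfies*
$$-\sigma\sqrt{12\beta}\le N^*-N\le\sigma\sqrt\beta .$$

*(iii) If $\beta\ge2$ and every $|J|\le d$, the estimator $N^+=\max_{0\le y\le c}\big(|y|-2\sqrt{\beta Q^+(y)}\big)$ satisfies*
$$-2\sigma\sqrt{(2d+1)\beta}\le N^+-N\le\sigma\sqrt\beta .$$

Neither $N^*$ nor $N^+$ depends on the profile, so their guarantees hold for the best one. The maximizations in (i) and (ii) need not be convex programs. The one in (iii) is a second-order cone program with one variable per sampled subgraph, and can be solved to any prescribed accuracy in polynomial time.

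These estimators are biased, but unbiasedness can be restored when every $|J|\le m$. Output $N^*$ with probability $1-\delta$, and $N^*+(\hat N-N^*)/\delta$ otherwise. The result is unbiased by [1], and is nonnegative because $0\le N^*\le\hat N$. It obeys (ii) with failure probability $2\delta+\eta$, although its variance can be larger than that of $\hat N$.

### 3.4 Choosing a Profile

**Theorem 3 (Profiles).**

*(i) If the weights, adaptive or not, always sum to at most $W$, then for $0<\varepsilon<1$,*
$$\mathbb P\Big(z_t>\frac W{(1-\varepsilon)m}\Big)\le e^{-\varepsilon^2m/2}.$$

*(ii) Fix $d$. Consider post-stream queries with $|J|\le d$, and fixed weights of sum $W$ with every $w_e\le W/(2m)$. If $m\to\infty$ and $\beta=o(m)$, there is a profile with*
$$\eta\le e^{-\beta},\qquad \sigma^2\le(1+o(1))\,\mathrm{Var}\,\hat N,$$
*uniformly over streams and queries.*

In the setting of (ii), $\tilde N$ has error at most $(1+o(1))\sqrt{2\beta\,\mathrm{Var}\,\hat N}$ with probability at least $1-3e^{-\beta}$. Up to the factor $1+o(1)$ as $\beta\to\infty$, this is the accuracy $\hat N$ would have if it were exactly normal.

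The proofs also cover independent sampling with probabilities at most $2/3$. There one can take $\eta=0$ and $\sigma^2=\mathrm{Var}\,\hat N$ exactly.

## 4. Triangle & Wedge Counting

Suppose the graph contains $N\ge1$ copies of a pattern with $d$ edges, and no $j$ edges lie together in more than $\Delta_j$ copies. We take $\Delta_d=1$.

**Corollary 2 (Post-Stream Memory).** *There is a constant $C_d$ such that, with unit weights, $\beta\ge2$ and*
$$m\ge C_d\Big(\beta+t\max_{1\le j\le d}\Big(\frac{\beta\Delta_j}{\varepsilon^2N}\Big)^{1/j}\Big),$$
*we have $|N^+-N|\le\varepsilon N$ with probability at least $1-2\delta$.*

Put $x=\beta/(\varepsilon^2N)$. For wedges, $m=O(\beta+t\sqrt x+t\Delta_1x)$ suffices. For triangles, $\Delta_2=1$ and $m=O(\beta+tx^{1/3}+t\Delta_1x)$ suffices.

The median method gives $O\big(\beta t\max_j(\Delta_j/(\varepsilon^2N))^{1/j}\big)$. Its extra factor is real. On $N$ disjoint copies, each of its runs needs capacity of order $tN^{-1/d}$ merely to contain one copy.

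**Adaptive Weights.** For triangles, [1] uses weight $1+9n$, where $n$ is the number of triangles that the arriving edge closes in the reservoir. These weights sum to at most $t+9N$. Put $\bar z=\max\{10,\,2(t+9N)/m\}$.

If a triangle is intact when its last edge arrives, that edge has weight at least $10$. We may therefore take $v_{JJ}=\bar z^3/10$, and $v_{IJ}=\bar z$ for triangles sharing one edge. Theorem 3(i) gives $\eta\le e^{-m/8}$. The profile thus captures the factor $10$ that adaptivity gains on the closing edge.

## 5. In-Stream Estimation

An in-stream estimator should not have to store its snapshots. Fix a cap $\tau>0$, and give each reservoir edge a counter $\ell_e$, initially zero. At time $T_J$, if $J\subset\hat K_{T_J}$, set
$$y_J=\min\Big\{c_J,\ \min_{e\in J}(\tau-\ell_e)\Big\},$$
and add $y_J$ to the estimate $N^\tau$ and to $\ell_e$ for each $e\in J$. Snapshots taken at the same time are processed in any order. For triangles this reads as follows.

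**Algorithm 1: Capped In-Stream Triangle Counting**

```
total ← 0
for each arriving edge k:
    for each triangle (k1, k2, k) with k1, k2 in the reservoir:
        y ← min{ 1/(p(k1)·p(k2)),  τ − ℓ(k1),  τ − ℓ(k2) }
        add y to total, to ℓ(k1) and to ℓ(k2)
    ℓ(k) ← 0
    run the GPS update for k and delete the discarded edge's counter
return total
```

**Theorem 4 (Capped Estimation).** *Suppose every $|J|\le d$, and $v_{IJ}\ge3/2$ whenever $I\cap J\neq\emptyset$. For every weight rule and all $\tau,\beta>0$, with probability at least $1-2e^{-\beta}-\eta$,*
$$|N^\tau-N|\le9d\,(\tau\beta+\sigma^2/\tau).$$

The choice $\tau=\sigma/\sqrt\beta$ gives error $18d\sigma\sqrt\beta$.

**Corollary 3 (In-Stream Memory).** *Use unit weights and a cap between $\varepsilon N/(72\beta)$ and $\varepsilon N/(36\beta)$, where $\beta=\ln(2/\delta)$. There is an absolute constant $C$ such that, if*
$$t>m\ge C\Big(\beta+\frac{t\sqrt\beta}{\varepsilon\sqrt N}+\frac{t\beta\Delta_1}{\varepsilon^2N}\Big),$$
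*then Algorithm 1 has error at most $\varepsilon N$ with probability at least $1-2\delta$.*

## 6. Optimality

Let $\Phi$ be the standard normal distribution function. In a graph with signed edges, a triangle is *balanced* if the product of its signs is positive.

**Theorem 5 (Lower Bounds).** *Consider post-stream estimation with unit weights.*

*(i) For each $0<\delta\le1/8$, there are streams with arbitrarily large $m$ on which the triangle estimator of [1] satisfies*
$$\mathbb P\Big(\hat N-N\ge\tfrac12\sqrt{\mathrm{Var}\,\hat N/\delta}\Big)\ge\delta .$$

*(ii) Let $x>0$ and $0<\delta<\Phi(-x)$. There are $m$, $\sigma$ and a class of signed streams with the following properties. For counting balanced triangles, every stream in the class has a profile with $\eta\le\delta$ and variance bound at most $\sigma^2$. Yet every estimator based on the final reservoir and threshold errs by more than $x\sigma$, with probability greater than $\delta$, on some stream in the class.*

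Since $\ln\Phi(-x)\sim-x^2/2$, the constant $\sqrt2$ in Theorem 2(i) cannot be lowered.

## 7. Related Work

**Sampling from Graph Streams.** TRIÈST [15, Theorem 4.5] has an exponential guarantee for uniform reservoirs. In the notation of Section 4, it requires memory at least of order $t(\Delta_1x)^{1/3}$. Corollaries 2 and 3 improve on this throughout the nontrivial range $\Delta_1x<1$.

Jayaram and Kallaugher [16] combine vertex and edge sampling to count triangles in optimal space at constant confidence, and amplify by medians. Their sampler can use less memory than ours when no vertex lies in many triangles. Our results concern general queries on the unmodified GPS sample.

**Estimation of Subgraphs and Polynomials.** Concentration inequalities for polynomials [17] require independent variables and bounds on maximal expected derivatives. Bhattacharya, Das and Mukherjee [18] characterize asymptotic normality of motif estimators under vertex sampling.

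Joly and Lugosi [19] estimate U-statistics under finite variance by medians of means. Their confidence factor is $\beta^{q/2}$ for kernels degenerate of order $q-1$. Our factor $\sqrt\beta$ uses the nonnegativity of the values $a_J$. Capping the contribution of each element to a subgraph count has been used to limit sensitivity in differential privacy [20].

## 8. Conclusion

We showed that a single GPS reservoir supports subgraph estimation with Gaussian accuracy and the optimal constant, under the same adaptive weights for which it was known to be unbiased. Two limitations remain. For adaptive weights, $\sigma^2$ is a bound over runs and can exceed the actual variance. Also, the optimal constant requires knowing $\sigma$ and solving a possibly nonconvex program. Lee and Valiant [21] removed the need to know the variance for independent means, and we leave open whether this can be done here.

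## 9. Proofs of Theorems

### 9.1 A Continuous Description of GPS

Give each edge a value $X_e$. It is $1$ before $e$ arrives, $1/p_{e,s}$ if $e\in\hat K_s$, and $0$ after $e$ is discarded.

We interpolate step $s$ by at most two *phases*. In a phase a parameter $\theta$ increases, and each moving edge has value $X_e(\theta)=\max\{1,\theta/w_e\}$. A moving edge dies, and its value drops to $0$, when $\theta$ reaches $r_e$. A death ends the phase.

1. In the first phase only edge $s$ moves, and $\theta$ runs from $0$ to $z_{s-1}$.
2. If the reservoir then has $m+1$ edges, all of them move in a second phase, starting from $\theta=z_{s-1}$.

This reproduces GPS, because all stored priorities exceed the current threshold.

Condition on everything revealed before a phase that starts at $\theta_0$. The priorities of the moving edges are then independent, with
$$\mathbb P(r_e>\theta)=X_e(\theta_0)/X_e(\theta)\qquad(\theta\ge\theta_0).$$
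This follows by induction. A new priority has this law with $\theta_0=0$, since its weight is determined by the history. A phase reveals only the first death, or that there was none, and so it conditions each survivor separately on $r_e>\theta$.

The death rate of $e$ is therefore $h_e=X_e'/X_e$, which is positive only when $X_e>1$. Independent sampling is the case of first phases alone, with $w_e$ the sampling probability and $\theta\in[0,1]$.

Call $J$ *live* until the end of step $T_J$ and *frozen* afterwards. For $e\in J$, let $x_{e,J}$ equal $X_e$ while $J$ is live and keep its value once $J$ is frozen. Put $x_J=\prod_{e\in J}x_{e,J}$. When $x_Ix_J>0$, put
$$\xi_{IJ}=\prod_{e\in I\cap J}\min\{x_{e,I},x_{e,J}\}.$$
Define $c_J=a_Jx_J$, $k_{IJ}=1-1/\xi_{IJ}$, $Q$ and $L_\lambda$ from this state. Pairs with $x_Ix_J=0$ contribute nothing. At the end of the stream these quantities agree with those of Section 3.

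Positive values are at least $1$ and never decrease before death. Hence $\xi_{IJ}$ moves only while both $I$ and $J$ are live.

The *halted run* stops permanently, keeping its state, at the point beyond which the motion would make $\xi_{IJ}>v_{IJ}$ for some pair with $x_Ix_J>0$. In this run $\xi_{IJ}\le v_{IJ}$ always holds for such pairs. On $\mathcal G$ it coincides with the actual run.

**Lemma 1 (Drift).** *Let $B\ge0$ be a function of the values $x_{e,J}$ that is locally Lipschitz in $\theta$ along each phase. Write $B^e$ for its value just after a death of $e$. Suppose that for almost every $\theta$ in every phase,*
$$\frac{dB}{d\theta}+\sum_{e\text{ moving}}h_e(B^e-B)\le0. \tag{1}$$
*Then the expected final value of $B$ is at most its initial value. For the halted run, (1) is needed only before halting.*

*Proof.* Condition on the start of a phase. Until the first death the path is deterministic, and so is its halting point. The probability of no death by $\theta$ is $\pi(\theta)=\prod_eX_e(\theta_0)/X_e(\theta)$. If the phase is cut off at $\theta$, the expected value of $B$ at its end is
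$$\pi(\theta)B(\theta)+\int_{\theta_0}^\theta\pi\sum_eh_eB^e .$$
The derivative of this expression is $\pi$ times the left side of (1), so it is nonincreasing. For an unbounded phase, apply Fatou's lemma. Freezing changes no value, and there are at most $2t$ phases. ∎

### 9.2 Proof of Theorem 1(i)

The argument applies to both the actual and the halted run. For a finite list $\gamma$ of members of $\mathcal J$, with repetitions allowed, define
$$\Pi(\gamma)=\prod_{e\in\bigcup\gamma}\ \max_{J\in\gamma:\,e\in J}x_{e,J}$$
if $x_J>0$ for all $J\in\gamma$, and $\Pi(\gamma)=0$ otherwise. The empty list has $\Pi=1$.

Suppose $\Pi(\gamma)>0$ and $e$ is moving. If $e$ belongs to a live member of $\gamma$, its factor is $X_e$. Its motion then contributes $h_e\Pi$ to (1), and its death contributes $-h_e\Pi$. Otherwise neither affects $\Pi$. So Lemma 1 gives $\mathbb E\,\Pi(\gamma)\le1$ at the end of the run.

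For $0\le b\le a$, write $b^\gamma$ for the product of the $b_J$ along $\gamma$, and set
$$Z_b(\lambda)=\sum_{n\ge0}\frac{\lambda^n}{n!}\sum_{\gamma\in\mathcal J^n}b^\gamma\,\Pi(\gamma).$$
For a given state $\Pi$ is bounded, so the series converges for all $\lambda$. Moreover $Z_b\le Z_a$ and $\mathbb EZ_a(\lambda)\le e^{\lambda N}$. It therefore suffices to show that, with $y_J=b_Jx_J$,
$$\ln Z_b(\lambda)\ge\lambda|y|-\lambda^2Q(y)/2. \tag{2}$$

Suppose $\Pi(\gamma)x_J>0$. Appending $J$ to $\gamma$ multiplies $\Pi$ by $x_J$ and divides it by
$$\prod_{e\in J\cap\bigcup\gamma}\ \max_{I\in\gamma:\,e\in I}\min\{x_{e,I},x_{e,J}\}.$$
This divisor lies between $1$ and $\prod_{I\in\gamma}\xi_{IJ}$. Since $\prod(1-k_{IJ})\ge1-\sum k_{IJ}$, we obtain
$$\Pi(\gamma)\,x_J\Big(1-\sum_{I\in\gamma}k_{IJ}\Big)\le\Pi(\gamma,J)\le\Pi(\gamma)\,x_J. \tag{3}$$

Differentiate $Z_b$ and use the left inequality of (3):
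$$Z_b'(\lambda)\ge\sum_Jy_J\Big(Z_b(\lambda)-\sum_{n\ge1}\frac{\lambda^n}{n!}\sum_{\gamma\in\mathcal J^n}b^\gamma\,\Pi(\gamma)\sum_{I\in\gamma}k_{IJ}\Big).$$
By symmetry, the last sum may be replaced by $n$ times its final term. The right inequality of (3) then bounds the subtracted series by $\lambda Z_b(\lambda)\sum_Ik_{IJ}y_I$. Thus $(\ln Z_b)'\ge|y|-\lambda Q(y)$. Integrating from $0$ proves (2), and maximizing over $b$ gives $e^{\lambda L_\lambda}\le Z_a(\lambda)$. ∎

### 9.3 Proof of Theorem 1(ii)

Work in the halted run. For pairs with $x_Ix_J>0$, put
$$H_{IJ}=\frac{2v_{IJ}-1}{\xi_{IJ}}-1 .$$
Since $\xi_{IJ}\le v_{IJ}$,
$$H_{IJ}\ge k_{IJ}\ge0,\qquad H_{IJ}\ge1-1/v_{IJ}. \tag{4}$$
Define
$$M_\lambda=\max_{0\le y\le c}\Big(|y|-\frac\lambda2\sum_{I,J}H_{IJ}y_Iy_J\Big).$$
By (4), $M_\lambda\le L_\lambda$. We prove the stronger statement
$$\mathbb E\,e^{-\lambda(M_\lambda-N)}\le e^{\lambda^2\sigma^2}. \tag{5}$$

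For $0\le b\le a$, put $f_J=\lambda b_Jx_J$ and
$$G(b)=\sum_Jf_J-\frac12\sum_{I,J}H_{IJ}f_If_J .$$
Let $F=\max_bG(b)=\lambda M_\lambda$ and $B=e^{-F}$. Initially all $x_J$ and $\xi_{IJ}$ equal $1$, so $F\ge G(a)=\lambda N-\lambda^2\sigma^2$. Hence (5) follows once we verify (1).

Along a phase, $G(b)$ is locally Lipschitz in $\theta$ uniformly in $b$, and so $F$ is locally Lipschitz. Fix an interior point at which $F$ and all the $X_e$ are differentiable, and fix a maximizer $b$ there. The function $F-G(b)$ has a minimum at this point, so $dF/d\theta=dG(b)/d\theta$.

Consider a moving edge $e$ with $h_e>0$. Let $\mathcal A$ be the set of live $J$ with $e\in J$ and $x_J>0$. Put
$$Y=\sum_{J\in\mathcal A}f_J,\qquad P=\frac12\sum_{I\in\mathcal A\text{ or }J\in\mathcal A}H_{IJ}f_If_J,\qquad g=Y-P .$$

*Death of $e$.* It lowers $G(b)$ by exactly $g$. Since $b$ is still feasible afterwards, $B^e\le Be^g$.

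*Motion of $e$.* Multiplying $X_e$ by a factor $\rho$ multiplies $f_J$ by $\rho$ for each $J\in\mathcal A$. If exactly one of $I,J$ is in $\mathcal A$, then $\xi_{IJ}$ is unchanged and the term $H_{IJ}f_If_J$ is multiplied by $\rho$. If both are in $\mathcal A$, the term becomes
$$\rho\,(H_{IJ}+1)f_If_J-\rho^2f_If_J .$$
Differentiating at $\rho=1$ shows that $e$ contributes $h_e(g+Y^2/2)$ to $dG(b)/d\theta$.

The contribution of $e$ to (1) is therefore at most
$$h_eB\,\big(e^g-1-g-Y^2/2\big). \tag{6}$$

*Range of $g$.* Setting $b_J=0$ on $\mathcal A$ is feasible and also lowers $G$ by $g$. As $b$ is a maximizer, $g\ge0$.

For $I,J\in\mathcal A$ we have $v_{IJ}\ge\xi_{IJ}\ge X_e>1$. By the definition of a profile, $v_{IJ}\ge3/2$, so (4) gives $H_{IJ}\ge1/3$. All other terms of $P$ are nonnegative. Thus $P\ge Y^2/6$, and
$$0\le g\le g_0:=Y-Y^2/6\le3/2 .$$

Using $n!\ge2\cdot3^{n-2}$ for $n\ge2$, we conclude that
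$$e^g-1-g\le\frac{g_0^2}{2(1-g_0/3)}=\frac{Y^2}2\cdot\frac{1-Y/3+Y^2/36}{1-Y/3+Y^2/18}\le\frac{Y^2}2 .$$
So (6) is nonpositive, which proves (5). Part (ii) follows because $M_\lambda\le L_\lambda$ and the two runs agree on $\mathcal G$. ∎

**Proof of Corollary 1.** Put $D=\hat N-N$. By Theorem 1(i), $\mathbb E\,e^{\lambda D-\lambda^2\hat V/2}\le1$ for all $\lambda>0$. Integrate against the density $\sqrt{2\nu/\pi}\,e^{-\nu\lambda^2/2}$ on $(0,\infty)$. When $D\ge0$, the integral of the exponential is at least
$$\sqrt{\frac\nu{\hat V+\nu}}\,\exp\Big(\frac{D^2}{2(\hat V+\nu)}\Big).$$
Markov's inequality gives the first bound. For the second, use $L_\lambda\le\hat N$ and Theorem 1(ii) with $\lambda=x/(2\sigma^2)$. ∎

### 9.4 Proof of Theorem 2

By Markov's inequality, in the halted run each of the bounds
$$L_\lambda\le N+\beta/\lambda,\qquad L_\lambda\ge M_\lambda\ge N-\lambda\sigma^2-\beta/\lambda \tag{7}$$
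fails with probability at most $e^{-\beta}=\delta/2$. Passing to the actual run costs $\eta$ once.

**(i)** By (7), $|\tilde N-N|\le\lambda\sigma^2/2+\beta/\lambda=\sigma\sqrt{2\beta}$.

**(ii)** For the lower bound, use $2\sqrt{\beta Q}\le\lambda Q/2+2\beta/\lambda$ to get $N^*\ge L_\lambda-2\beta/\lambda$. Then (7) with $\lambda=\sqrt{3\beta}/\sigma$ gives $N^*\ge N-\sigma\sqrt{12\beta}$.

For the upper bound, let $R_\lambda=e^{\lambda(L_\lambda-N)}$ in the halted run. We know that $\mathbb ER_\lambda\le1$ and $\mathbb ER_\lambda^{-1}\le e^{\lambda^2\sigma^2}$. Put $q=\mathbb E(1-R_\lambda)_+$, so that $\mathbb E(R_\lambda-1)_+\le q$. As in the Bretagnolle–Huber inequality, Jensen and Cauchy–Schwarz give
$$e^{-\lambda^2\sigma^2}\le\big(\mathbb E\sqrt{R_\lambda}\big)^2\le\mathbb E\min\{R_\lambda,1\}\;\mathbb E\max\{R_\lambda,1\}\le(1-q)(1+q).$$
Consequently
$$\mathbb E(R_\lambda-1)_+\le\min\{1,\lambda\sigma\}. \tag{8}$$

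Put $\kappa=2\sqrt\beta$ and $\lambda_j=2^{-j}\kappa/\sigma$ for $j\ge0$. Suppose that $N^*-N>\kappa\sigma/2$. Let $y$ attain $N^*$, and put $r=\sqrt{Q(y)}$ and $\rho_j=2^{-j}r/\sigma$. Using this $y$ in the definition of $L_{\lambda_j}$ gives
$$\ln R_{\lambda_j}\ge\kappa^2\big(2^{-j-1}+\rho_j-\rho_j^2/2\big).$$
If $r\le2\sigma$, the right side is at least $\kappa^2/2$ at $j=0$. Otherwise some $\rho_j$ lies in $[2/3,4/3]$, and the right side is at least $4\kappa^2/9$ there. In either case some $R_{\lambda_j}\ge e^{16\beta/9}$.

By (8) and a union bound, this has probability at most
$$\frac{\sum_{j\ge0}\min\{1,2^{-j}\kappa\}}{e^{16\beta/9}-1}\le\frac{4+\frac12\log_2\beta}{e^{16\beta/9}-1}\le e^{-\beta}.$$
The last step says $4+\frac12\log_2\beta\le e^{7\beta/9}-e^{-\beta}$. At $\beta=2$ the left side is $4.5$ and the right side exceeds $4.6$. For $\beta\ge2$ the right side has the larger derivative.

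**(iii)** We have $k_{IJ}\le k^+_{IJ}\le dk_{IJ}$. Hence
$$L_\lambda-2d\beta/\lambda\le N^+\le N^*.$$
Apply the upper bound from (ii), and (7) with $\lambda=\sqrt{(2d+1)\beta}/\sigma$.

Finally, edge $e$ contributes the kernel $\min\{1-p_{e,T_I},\,1-p_{e,T_J}\}$ to $k^+$, on the sets containing $e$. This kernel is positive semidefinite, so $\sqrt{Q^+}$ is a Euclidean seminorm and the program is convex. ∎

### 9.5 Proof of Theorem 3 and Corollary 2

**(i)** Put $\bar z=W/((1-\varepsilon)m)$. If $z_t>\bar z$, then more than $m$ priorities exceed $\bar z$. Given the past, $r_s$ exceeds $\bar z$ with probability at most $w_s/\bar z$, and these bounds sum to at most $(1-\varepsilon)m$.

The number $A$ of such priorities therefore satisfies
$$\mathbb E\,e^{\mu A}\le\exp\big((e^\mu-1)(1-\varepsilon)m\big)\qquad(\mu>0),$$
by the usual exponential supermartingale. Taking $e^\mu=1/(1-\varepsilon)$ gives $\mathbb P(A\ge m)\le e^{m(\varepsilon+\ln(1-\varepsilon))}\le e^{-\varepsilon^2m/2}$.

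**(ii)** Take $\varepsilon=\max\{\sqrt{2\beta/m},\,m^{-1/4}\}$, $\bar z$ as above, and $v_{IJ}=\prod_{e\in I\cap J}\bar z/w_e$. Then $\eta\le e^{-\beta}$, and $v_{IJ}\ge2$ for overlapping pairs.

We compute the covariances by the conditioning argument of [4]. Let $U=I\cup J$, and let $z^U$ be the $(m+1-|U|)$-th largest priority outside $U$. The set $U$ is sampled exactly when all its priorities exceed $z^U$, and in that case $z_t=z^U$. Conditioning on the priorities outside $U$ gives
$$\mathbb E\,\hat S_I\hat S_J=\mathbb E\prod_{e\in I\cap J}\max\{1,z^U/w_e\}. \tag{9}$$
The same argument gives $\mathbb E\hat S_J=1$. Note also that $z^U\ge z_t$ always.

The number of priorities above $\underline z=W/((1+\varepsilon)m)$ has mean $(1+\varepsilon)m$ and no larger variance. By Chebyshev's inequality, $z_t>\underline z$ with probability $1-o(1)$. So disjoint pairs have covariance zero, and overlapping pairs have covariance at least
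$$(1-o(1))\Big(\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^dv_{IJ}-1\Big)\ge(1-o(1))(v_{IJ}-1).$$
Summing against $a_Ia_J$ finishes the proof. ∎

**Proof of Corollary 2.** If $m\ge t$, then $N^+=N$. Otherwise take $\bar z=2t/m$ and $v_{IJ}=\bar z^{|I\cap J|}$. For $C_d\ge8$, Theorem 3(i) gives $\eta\le e^{-m/8}\le\delta$. Also
$$\sigma^2\le N\sum_{j=1}^d\binom dj\Delta_j\bar z^j\le\frac{2^{d+1}}{C_d}\cdot\frac{\varepsilon^2N^2}\beta .$$
Apply Theorem 2(iii) with $C_d$ large enough. ∎

### 9.6 Proof of Theorem 4 and Corollary 3

Put $Q_1(y,y')=\sum_{I\cap J\ne\emptyset}y_Iy'_J$ and $Q_1(y)=Q_1(y,y)$. Let $\rho=\tau/(2d+1)$, and let $y^*$ attain
$$M=\max_{0\le y\le c}\Big(|y|-\frac{Q_1(y)}{2\rho}\Big).$$
With $\lambda=3/\rho$, (4) gives $M\ge M_\lambda$ on $\mathcal G$.

If $y^*_J>0$, optimality gives $\sum_{I:I\cap J\neq\emptyset}y_I^*\le\rho$. Hence every edge $e$ satisfies $\sum_{J\ni e}y_J^*\le\rho$.

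Let $y$ be the vector produced by the capped rule, and let $n$ be the number of edges whose counter reaches $\tau$. Put $D^+=|(y-y^*)_+|$ and $D^-=|(y^*-y)_+|$.

Every $J$ with $y_J<c_J$ contains one of these $n$ edges, so $D^-\le n\rho$. Summing the difference of the two loads over these edges gives $n(\tau-\rho)\le dD^+$, that is, $D^+\ge2n\rho$. Therefore
$$|y|-|y^*|=D^+-D^-\ge D^+/2\ge0,$$
and in particular $N^\tau=|y|\ge M$.

Next write $y=\min\{y,y^*\}+(y-y^*)_+$. Every edge has load at most $\tau$ under $y$, so
$$\begin{aligned}Q(y)\le Q_1(y)&\le Q_1(y^*)+2Q_1\big(y,(y-y^*)_+\big)\\&\le2\rho(|y^*|-M)+2d\tau D^+\\&\le4d\tau(|y|-M).\end{aligned}$$
With $\mu=1/(4d\tau)$, this gives $L_\mu\ge|y|-(|y|-M)/2$. We have shown that
$$M\le N^\tau\le2L_\mu-M .$$

Apply the first bound of (7) at $\mu$ and the second at $\lambda$. With probability at least $1-2e^{-\beta}-\eta$,
$$|N^\tau-N|\le8d\tau\beta+\lambda\sigma^2+\beta/\lambda\le9d(\tau\beta+\sigma^2/\tau),$$
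because $9/\tau\le\lambda\le9d/\tau$. ∎

**Proof of Corollary 3.** Here $d=2$. Take $\bar z=2t/m$ and $v_{IJ}=\bar z^{|I\cap J|}$. Then $\eta\le\delta$ and $\sigma^2\le N\bar z^2+2N\Delta_1\bar z$. The term $18\tau\beta$ is at most $\varepsilon N/2$. For $C$ large enough, so is $18\sigma^2/\tau$. ∎

### 9.7 Proof of Theorem 5

**(i)** Take $n$ triangles sharing one edge, so that $t=2n+1$. Put $p=2\delta$ and $m=\lfloor pt\rfloor$, and let $n\to\infty$.

The common edge is sampled with probability tending to $p$. On that event, $\hat N/n\to1/p$ in probability.

In (9), $1/z^U$ is a uniform order statistic. For distinct triangles, $\mathbb Ez^U=(t-5)/(m-5)\to1/p$, and the diagonal terms are bounded. Hence $\mathrm{Var}\,\hat N/n^2\to(1-p)/p$.

On the event above, the error is asymptotically $\sqrt{(1-p)/p}$ standard deviations. This exceeds $1/(2\sqrt\delta)$.

**(ii)** Fix small $p,\alpha,\gamma>0$. Take $n$ vertex-disjoint triangles and $m=\lfloor3pn\rfloor$. The class consists of all signings with $N\le(1+\gamma)\alpha n$ balanced triangles. The profile $v_{JJ}=((1+\gamma)/p)^3$ has $\eta\to0$ by Theorem 3(i), and its variance bound is at most
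$$\sigma^2=(1+\gamma)^4\alpha n/p^3 .$$

Define two priors on signings. Under each, triangles are balanced independently, with probability
$$\alpha_\pm=\alpha\pm(x+\gamma)\sigma/n,$$
and the signs are otherwise uniform. Both priors give the class probability tending to $1$.

Suppose an estimator has error at most $x\sigma$ with probability at least $1-\delta$ on every stream in the class. Compare its output with $\alpha n$ to test between the priors. By Chebyshev's inequality, $|N-\alpha_\pm n|\ge\gamma\sigma$ has probability at most $p^3/\gamma^2+o(1)$. So both errors of this test are at most $\delta+p^3/\gamma^2+o(1)$.

The sampled positions are independent of the signs, and any two signs in a triangle are uniform under both priors. The only informative data are therefore the balance indicators of the fully sampled triangles. There are $(1+o(1))p^3n$ of these, in probability.

By the Neyman–Pearson lemma and the central limit theorem for binomial variables, the least possible average error of a test tends to
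$$\Phi\Big(-\frac{(x+\gamma)(1+\gamma)^2}{\sqrt{1-\alpha}}\Big).$$
Choose $\alpha$ and $\gamma$, and then $p$, so small that this exceeds $\delta+p^3/\gamma^2$. For large $n$ we have a contradiction. ∎
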